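# Nearly tight bounds on the matrix-vector complexity of totally nonnegative least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many exact products with $A$ and $A^T$ are needed to solve a totally nonnegative least squares problem. The error $\varepsilon$ is measured relative to the optimal decrease of the objective from the origin, and nothing is assumed about conditioning. On problems of size polynomial in $1/\varepsilon$, every algorithm that sees $A$ only through such products needs $\Omega\big((\varepsilon\log(1/\varepsilon))^{-1/2}\big)$ of them, even if it is randomized. The same bound holds for the number of sequential rounds when each round may contain polynomially many products in $1/\varepsilon$. Conversely, a deterministic accelerated interior-point gradient method solves every $m\times n$ problem with $O\big(\varepsilon^{-1/2}\log^{3/2}(2mn/\varepsilon)\big)$ products.

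## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and consider

$$q^*=\min_{x\ge0}\ q(x)\equiv\tfrac12\|Ax-b\|^2. \tag{1}$$

We study the following class of data, singled out by Merritt and Zhang (Ref. 1). No condition is placed on the shape or rank of $A$.

**Definition 1.** *Problem (1) is a totally nonnegative least squares (TNNLS) problem when $b$ is positive, $A$ is nonnegative, and every row and column of $A$ has a nonzero entry. The relative error of a point $x\ge0$ is*

$$\mathrm{err}(x)=\frac{q(x)-q^*}{q(0)-q^*}.$$

The interior-point gradient method of Ref. 1 is meant for problems so large that only products with $A$ and $A^T$ are affordable. It converges when $A$ has full column rank, and in experiments it was hardly affected by ill-conditioning. Its analysis rests on the next inequality, which also underlies the updates of Lee and Seung (Ref. 2). It follows from $2v_iv_j\le v_i^2z_j/z_i+v_j^2z_i/z_j$.

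**Proposition 1.** *If $Q$ is symmetric with nonnegative entries and $z>0$, then $v^TQv\le\sum_j(Qz)_jv_j^2/z_j$ for all $v$.*

This raises a basic question: how fast can any method built on matrix-vector products be, when the conditioning is arbitrary?

Diakonikolas, Li, Padmanabhan and Song (Ref. 3) reach expected relative error $\varepsilon$ in $O(\mathrm{nnz}(A)(\log n+\varepsilon^{-1/2}))$ operations. Their method is a randomized coordinate method, which reads columns of $A$ one at a time. They note that the fair covering algorithm of Ref. 4 also applies, with a cost of order $1/\varepsilon$ passes over the data, up to logarithms.

Lower bounds for randomized algorithms are known when the entries may have either sign (Refs. 5-7). They use rotationally invariant random matrices, and rotation destroys nonnegativity. Adding a constant to the entries restores it, but inflates $q(0)$ and so weakens the bound. Nonnegative bidiagonal matrices are of no use either, since a few products reveal them completely. Nor can one assume that classical first-order rates are optimal in this model: for matrix games they are not (Ref. 8).

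We show that the answer for TNNLS is $\varepsilon^{-1/2}$, up to logarithmic factors. The main result is the lower bound, which covers all randomized algorithms and all block methods. We know of no earlier such bound for (1) with nonnegative data. The same instances give bounds for Poisson likelihoods and for packing and covering linear programs. For the latter, Diakonikolas and Kornowski (Ref. 9) have obtained nearly tight oracle bounds. We use none of their results, and we claim no priority for the exponent in the linear programming case.

Section 2 describes the model and the algorithm and states the results. The lower bound is proved in Section 3, and the upper bound in Section 4.

Throughout, $e$ is a vector of ones, $\circ$ is the component-wise product, $\|\cdot\|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $[N]=\{1,\dots,N\}$ and $\mathrm{KL}(y,z)=\sum_i\big(y_i\log(y_i/z_i)-y_i+z_i\big)$. By Taylor's theorem,

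$$\mathrm{KL}(y,z)\ge\sum_i\frac{(y_i-z_i)^2}{2\max(y_i,z_i)}. \tag{2}$$

## 2 The Product Model and an Accelerated Algorithm

**Definition 2.** *A $(K,T)$-algorithm is given $m$, $n$ and $b$, and runs for $K$ rounds. In each round it submits at most $T$ vectors $v$ and at most $T$ vectors $w$, and then receives the exact products $Av$ and $A^Tw$. At the end it outputs a point $x\ge0$. Its choices are arbitrary measurable functions of $b$, the earlier answers and a random seed.*

An algorithm that uses $K$ products in all is a $(K,1)$-algorithm.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $K,T\ge1$ be integers and put*

$$\delta=\frac{c}{K\sqrt{\log(2KT)}}.$$

*There is a distribution on TNNLS problems of a fixed size $m\le n\le C(KT)^{45}$, all with $q^*=0$, on which the output of every $(K,T)$-algorithm satisfies*

$$\|Ax-b\|_1>\delta\|b\|_1\quad\text{and}\quad\mathrm{err}(x)>\delta^2$$

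*with probability at least $9/10$.*

Thus relative error $\varepsilon$ requires $\Omega\big((\varepsilon\log(2T/\varepsilon))^{-1/2}\big)$ rounds, already on problems of size polynomial in $T/\varepsilon$.

The bound on $\mathrm{err}(x)$ persists, with a smaller $c$, for matrices of full column rank. To see this, append $\mu I$ below $A$ and $\mu e$ below $b$. Products with the new matrix can be simulated, and $q$ does not decrease. The solutions constructed below are uniformly bounded, so $q(0)$ and $q^*$ change arbitrarily little for small $\mu>0$.

**Corollary 1.** *In the setting of Theorem 1, let the algorithm also be given $p=A^Te$. With probability at least $9/10$, its output $x$ has all of the following properties.*

1. *It is not a feasible point with value at least $1-\delta$ times the optimum of $\max\{p^Tx:Ax\le b,\ x\ge0\}$.*
2. *It is not a feasible point with value at most $1+\delta$ times the optimum of $\min\{p^Tx:Ax\ge b,\ x\ge0\}$.*
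3. *It satisfies $\mathrm{KL}(b,Ax)\ge\delta^2\|b\|_1/6$, although the minimum of this Poisson objective is zero.*

The lower bound is nearly attained by the following accelerated interior-point gradient (AIPG) algorithm.

**AIPG Algorithm:**

Given $\varepsilon\in(0,1)$, compute $A^Tb>0$ and rescale the variables so that $A^Tb=e$. Compute $\nu=A^Te$ for the rescaled matrix. Let $L=\log(6mn/\varepsilon)$, let $H$ be the least even integer with $H\ge8$ and $H^2\ge32L$, and set

$$\eta=\frac1{4H^4},\qquad \underline z_j=\frac{\varepsilon}{6n\nu_j^2},\qquad \overline z_j=\frac m{\nu_j^2},\qquad x^0=z^0=\underline z.$$

**Do** for $k=1,\dots,\bar k=\lceil H^3/\sqrt\varepsilon\,\rceil$

1. Set $y^k=\big((k-1)x^{k-1}+2z^{k-1}\big)/(k+1)$.
2. Form $z^{k-1}\circ\exp\big(-\eta k\nabla q(y^k)\big)$ and clip it component-wise to $[\underline z,\overline z]$ to get $z^k$.
3. Set $x^k=\big((k-1)x^{k-1}+2z^k\big)/(k+1)$.

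**End**

The iteration is the accelerated scheme of Auslender and Teboulle (Ref. 10), in the form given by Tseng (Ref. 11), with the entropy distance on a box. A box derived from the data is also used in Ref. 3. The usual analysis needs a step size tied to a Lipschitz constant of $\nabla q$. We show that the step size $\eta$, which depends only on $m$, $n$ and $\varepsilon$, always works.

**Theorem 2.** *On every TNNLS problem, the AIPG Algorithm returns a point with $\mathrm{err}(x^{\bar k})\le\varepsilon$, using $2\bar k+2=O\big(\varepsilon^{-1/2}\log^{3/2}(2mn/\varepsilon)\big)$ products.*

## 3 Proof of the Lower Bound

The hard problem is a chain of linear equations. At stage $l$ the solution must use one of $N$ public subspaces, with index $j_l$. This choice switches on column $j_l$ of a random matrix in the next stage, and that column lies in subspace $j_{l+1}$. The other columns are Gaussian noise, and a few measurements per column cannot tell the special one from them. Each round therefore uncovers at most one index. Each subspace has a basis with disjoint supports, which makes the chain cheap to convert to nonnegative data.

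The chain structure follows pointer chasing (Ref. 12) and Nemirovski's parallel lower bound (Ref. 13). Likelihood ratios for adaptive products with Gaussian matrices are used in Ref. 14.

Fix $K$ and $T$, and set

$$J=K+2,\quad D=(10^6J^2T)^2,\quad d=D^2,\quad N=d^5,\quad \lambda=\sqrt{2\log(600JNd)},\quad\kappa=\sqrt{2/\pi}.$$

Then $\lambda^2\le26\log D\le364JT$, so that

$$192J\lambda^2\le\sqrt D. \tag{3}$$

*The dictionary.* Independently for each $j\in[N]$, draw a uniformly random partition of $[d]$ into $D$ parts of size $D$, and draw $d$ independent random signs. Let $W_j\in\{0,\pm1\}^{d\times D}$ have the signed indicator vectors of the parts as its columns. Put $E_j=W_jW_j^T-I$. The algorithm may know all the $W_j$.

*The hidden data.* Draw independent uniform indices $j_1,\dots,j_J\in[N]$ and independent vectors $\zeta_l\sim\mathcal N(0,I_D)$. Put

$$u_l=W_{j_l}\zeta_l,\qquad v_l=\mathrm{sign}(u_l),\qquad \mu_l=\frac{\|\zeta_l\|_1}{\kappa D}.$$

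Given the dictionary and $j_l$, the vector $u_l$ has law $\mathcal N(0,I+E_{j_l})$, and each of its entries is standard normal. For $2\le l\le J$, let $U_l\in\mathbb R^{d\times N}$ have column $j_{l-1}$ equal to $u_l$, and independent standard normal entries elsewhere.

*The system.* Stage $l$ has a variable $z_l=(z_{l,j}^+,z_{l,j}^-)_{j\in[N]}$ with $z_{l,j}^\pm\in\mathbb R^D$. Define matrices $W$ and $P$ by

$$Wz_l=\sum_jW_j(z_{l,j}^+-z_{l,j}^-),\qquad (Pz_l)_j=\frac{e^T(z_{l,j}^++z_{l,j}^-)}{\kappa D}.$$

Write $Sz=\sigma$ for the system

$$Wz_1=u_1,\qquad Wz_l-U_lPz_{l-1}=0\quad(2\le l\le J).$$

Obtain $M$ from $S$ by replacing $W$ with its entrywise absolute value $|W|$, and each $-U_l$ with $\lambda ee^T$. Finally, let

$$A=\begin{pmatrix}M+S&I\\ M-S&I\end{pmatrix},\qquad b=\begin{pmatrix}4\lambda e+\sigma\\4\lambda e-\sigma\end{pmatrix},\qquad x=\begin{pmatrix}z\\s\end{pmatrix}. \tag{4}$$

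Here $m=2Jd$ and $n=2JND+Jd\le3JD^{11}\le C(KT)^{45}$.

Let $\mathcal G$ be the event that the following three conditions hold.

- **(G1)** For every $X\in\mathbb R^{d\times d}$, we have $\frac1N\sum_j\langle E_j,X\rangle^2\le\frac3D\|X\|_F^2$.
- **(G2)** All entries of $u_1$ and of the $U_l$ have modulus at most $\lambda$. For $j\ne j_l$, all entries of $W_j^Tv_l$ have modulus at most $\lambda\sqrt D$. For $l\ge2$ and $j\neq j_{l-1}$, we have $|(U_l^Tv_l)_j|\le\lambda D$.
- **(G3)** For every $l$, we have $|\mu_l-1|\le1/(2J)$.

**Lemma 1.** *The event $\mathcal G$ has probability at least $0.97$.*

*Proof.* Two given indices lie in the same part with probability $1/(D+1)$. The signs are independent, so

$$\mathbb E\langle E_j,X\rangle^2=\frac1{D+1}\sum_{a<a'}(X_{aa'}+X_{a'a})^2\le\frac2D\|X\|_F^2.$$

Regard $E_j$ as a vector in $\mathbb R^{d^2}$, of squared norm at most $dD$, and let $\Gamma$ be the average of the $N$ outer products of these vectors with themselves. Then $\mathbb E\Gamma$ has spectral norm at most $2/D$, and $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le(dD)^2/N$. By Markov's inequality, (G1) fails with probability at most $d^2D^4/N=1/d$.

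Condition (G2) consists of at most $3JNd$ inequalities. For $j\ne j_l$, an entry of $W_j^Tv_l$ is a sum of $D$ independent signs. For $j\ne j_{l-1}$, the number $(U_l^Tv_l)_j$ is normal with variance $D^2$. Hence each inequality fails with probability at most $2\exp(-\lambda^2/2)$, and the total is at most $1/100$.

Finally, $\mu_l$ has mean one and variance at most $1/D$. So (G3) fails with probability at most $4J^3/D\le1/100$. $\square$

**Lemma 2.** *On $\mathcal G$, the data (4) form a TNNLS problem with $q^*=0$, $\|b\|_1=8\lambda Jd$ and $b\le5\lambda e$. Moreover, if $x\ge0$ and $\|Ax-b\|_1\le d/12$, then*

$$\|Pz_J\|_1\le6\lambda\quad\text{and}\quad(Pz_J)_{j_J}\ge\tfrac14.$$

*Proof.* By (G2), $|S|\le M$ and $|\sigma|\le\lambda e$. Since $M$ has no zero column, the data are totally nonnegative, and the claims about $b$ follow. By (G3), any product of distinct factors $\mu_l$ lies in $[1/2,2]$.

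Put $\alpha_1=1$ and $\alpha_{l+1}=\alpha_l\mu_l$. Let $z_{l,j_l}^\pm$ be the positive and negative parts of $\alpha_l\zeta_l$, and set all other components of $z$ to zero. Then $Wz_l=\alpha_lu_l$, and $Pz_{l-1}$ is $\alpha_l$ times the $j_{l-1}$-th unit vector. Hence $Sz=\sigma$. Block $l$ of $Mz$ is at most $\alpha_l(|u_l|+\lambda e)\le4\lambda e$. With $s=4\lambda e-Mz\ge0$ we obtain $Ax=b$.

Now let $x\ge0$ satisfy $\|Ax-b\|_1\le d/12$. Write $\rho'=Mz+s-4\lambda e$ and $\rho=Sz-\sigma$. Since $Ax-b=(\rho'+\rho,\ \rho'-\rho)$, both $\|\rho'\|_1$ and $\|\rho\|_1$ are at most $d/24$. Summing block $l$ of $\rho'$ gives

$$\kappa d\,\|Pz_l\|_1=e^T|W|z_l\le4\lambda d+d/24,$$

so $\|Pz_l\|_1\le6\lambda$ for every $l$.

Put $a_0=1$, $a_l=(Pz_l)_{j_l}$ and $\theta=\lambda/\sqrt D$. We have $v_l^Tu_l=\kappa d\mu_l$. By (G2), and since $\lambda D\le\kappa d\theta$,

$$v_l^TWz_l\le\kappa d\,(a_l+6\lambda\theta),\qquad v_l^TU_lPz_{l-1}\ge\kappa d\,(\mu_la_{l-1}-6\lambda\theta),$$

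where the second inequality is for $l\ge2$. Testing block $\rho_l$ of $\rho$ against $v_l$ therefore gives

$$a_l\ge\mu_la_{l-1}-12\lambda\theta-\frac{\|\rho_l\|_1}{\kappa d}\qquad(1\le l\le J).$$

Iterating and using (3), we conclude that

$$a_J\ge\frac12-24J\lambda\theta-\frac{2\|\rho\|_1}{\kappa d}\ge\frac12-\frac18-\frac1{12\kappa}\ge\frac14.\qquad\square$$

We next show that the special column is hard to detect. Call a random $d\times N$ matrix *null* if its entries are independent and standard normal. Call it *$(i,j)$-planted* if column $i$ is instead drawn independently from $\mathcal N(0,I+E_j)$.

Let $o=(o_1,\dots,o_R)$ be orthonormal $d\times N$ matrices, and let $\xi\in\mathbb R^R$. Let $B_i\in\mathbb R^{R\times d}$ be the matrix whose $t$-th row is the transposed $i$-th column of $o_t$. Define

$$\Delta=B_iE_jB_i^T,\qquad Z^2=\|\Delta\|_F^2+(\mathrm{tr}\,\Delta)^2+(\xi^T\Delta\xi)^2+\|\Delta\xi\|^2,$$

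with $Z\ge0$, and set $\varphi(o,\xi,i,j)=\min(1,2Z)$.

**Lemma 3.** *Fix a dictionary satisfying (G1).*

*(a) For all $o$ and $\xi$, the average of $\varphi(o,\xi,i,j)$ over $(i,j)\in[N]^2$ is at most $5(R+\|\xi\|^2)/(N\sqrt D)$.*

*(b) Let $\xi_t=\langle o_t,U\rangle$, where the $o_t$ are orthonormal and each $o_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. If $U$ is null, then $\xi\sim\mathcal N(0,I_R)$. The total variation distance between the laws of $\xi$ for null and for $(i,j)$-planted $U$ is at most $\mathbb E_{\rm null}\,\varphi(o,\xi,i,j)$.*

*Proof.* (a) Let $f_1,\dots,f_R$ be the transposed rows of $B_i$, and let $\hat u=B_i^T\xi$. The four terms of $Z^2$ are

$$\sum_{t,t'}\langle E_j,f_tf_{t'}^T\rangle^2,\qquad\langle E_j,B_i^TB_i\rangle^2,\qquad\langle E_j,\hat u\hat u^T\rangle^2,\qquad\sum_t\langle E_j,f_t\hat u^T\rangle^2.$$

By (G1), the average of $Z^2$ over $j$ is at most $(6/D)\big(\|B_i\|_F^2+\|B_i^T\xi\|^2\big)^2$. Orthonormality gives $\sum_i\|B_i\|_F^2=R$ and $\sum_i\|B_i^T\xi\|^2=\|\xi\|^2$. The claim follows from the Cauchy-Schwarz inequality and $2\sqrt6<5$.

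(b) For measurements fixed in advance, $\xi$ is centered normal, with covariance $I$ in the null case and $I+\Delta$ in the planted case. Now let the measurements be adaptive. By induction on $t$, the law of $U$ given $\xi_1,\dots,\xi_{t-1}$ is its Gaussian law conditioned on the corresponding linear equations. So $\xi_t$ has the same conditional law as if the realized $o_1,\dots,o_t$ had been fixed in advance.

Multiplying the conditional densities shows that $\xi$ is standard normal in the null case. It also shows that, on the set where $I+\Delta$ is nonsingular, the likelihood ratio of planted to null is

$$\Lambda=\det(I+\Delta)^{-1/2}\exp\Big(\tfrac12\xi^T\big(\Delta-\Delta(I+\Delta)^{-1}\Delta\big)\xi\Big).$$

If $Z\le1/2$, then $I+\Delta\succeq I/2$. Since $\log\det(I+\Delta)\le\mathrm{tr}\,\Delta$, we get $\log\Lambda\ge-Z-Z^2\ge-2Z$, and hence $1-\Lambda\le2Z$. The total variation distance is at most the null expectation of the function that equals $(1-\Lambda)_+$ where $Z\le1/2$ and one elsewhere. This function is at most $\varphi$. $\square$

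In the next lemma we do not condition on $\mathcal G$. The algorithm is extended arbitrarily to data that are not totally nonnegative.

**Lemma 4.** *Fix a dictionary satisfying (G1), and run a $(K,T)$-algorithm on (4). Let $\mathcal L\subset[N]$ be a set of at most $24\lambda$ indices determined by its output. Then $\Pr(j_J\in\mathcal L)\le1/100$.*

*Proof.* For $2\le l\le J+1$, let $\mathcal E_l$ be the experiment in which $U_l,\dots,U_J$ are replaced by independent null matrices. The true experiment is $\mathcal E_{J+1}$.

For $2\le l\le J$, let $Y_l$ consist of the seed, the indices $j_1,\dots,j_J$, the vector $u_1$, all matrices $U_{l'}$ with $l'\ne l$, and the answers in rounds $1,\dots,l-2$. Let $\tau_l$ be the total variation distance between the laws of $Y_l$ in $\mathcal E_l$ and in $\mathcal E_{l+1}$. Clearly $\tau_2=0$. We claim that

$$\tau_l\le\tau_{l-1}+20KT/\sqrt D\qquad(3\le l\le J). \tag{5}$$

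A product with $A$ involves $d$ linear functionals of $U_l$, and a product with $A^T$ involves $N$. These functionals are determined by the submitted vector. List them in order for rounds $1,\dots,l-2$ and orthonormalize, dropping dependent ones. Then extend the list by a fixed rule to exactly $R=2KTN\le dN$ orthonormal matrices $o_t$. Put $\xi_t=\langle o_t,U_l\rangle$ and $\varphi_l=\varphi(o,\xi,j_{l-1},j_l)$.

Condition on all parts of $Y_l$ except the answers. These parts have the same law in $\mathcal E_l$ and $\mathcal E_{l+1}$. The measurements are then adaptive as in Lemma 3(b), and $\xi$ determines the answers. The matrix $U_l$ is null in $\mathcal E_l$ and $(j_{l-1},j_l)$-planted in $\mathcal E_{l+1}$. Therefore

$$\tau_l\le\mathbb E_{\mathcal E_l}\varphi_l.$$

The vectors submitted in rounds $1,\dots,l-2$ depend only on the seed, $b$, and the answers in rounds $1,\dots,l-3$. So $\varphi_l$ is a function of $Y_{l-1}$ with values in $[0,1]$, and

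$$\mathbb E_{\mathcal E_l}\varphi_l\le\mathbb E_{\mathcal E_{l-1}}\varphi_l+\tau_{l-1}.$$

In $\mathcal E_{l-1}$, the data $(A,b)$ involve only the indices $j_1,\dots,j_{l-2}$. Hence $(j_{l-1},j_l)$ is uniform and independent of $(o,\xi)$. Also $U_l$ is null there, so $\mathbb E\|\xi\|^2=R$. By Lemma 3(a),

$$\mathbb E_{\mathcal E_{l-1}}\varphi_l\le\frac{10R}{N\sqrt D}=\frac{20KT}{\sqrt D},$$

which proves (5).

Since $J-2=K$, the set $\mathcal L$ is a function of $Y_J$. In $\mathcal E_J$ it is independent of $j_J$. In the true experiment, therefore,

$$\Pr(j_J\in\mathcal L)\le\frac{24\lambda}N+\tau_J\le\frac{24\lambda}N+\frac{20K^2T}{\sqrt D}\le\frac1{100}.\qquad\square$$

**Proof of Theorem 1:**

*Proof.* Take the distribution of (4) conditioned on $\mathcal G$. Given the output $x$, let $\mathcal L=\{j:(Pz_J)_j\ge1/4\}$ if $\|Pz_J\|_1\le6\lambda$, and let $\mathcal L$ be empty otherwise. Then $|\mathcal L|\le24\lambda$.

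By Lemma 2, if $\mathcal G$ occurs and $\|Ax-b\|_1\le d/12$, then $j_J\in\mathcal L$. Lemmas 1 and 4 give

$$\Pr\big(\|Ax-b\|_1\le d/12\ \big|\ \mathcal G\big)\le0.01/0.97<1/10.$$

When $\|Ax-b\|_1>d/12$, Lemma 2 and the Cauchy-Schwarz inequality yield

$$\frac{\|Ax-b\|_1}{\|b\|_1}>\frac1{96\lambda J},\qquad \mathrm{err}(x)=\frac{\|Ax-b\|^2}{\|b\|^2}>\frac{(d/12)^2}{25\lambda^2m^2}=\frac1{(120\lambda J)^2}.$$

Since $\lambda J=O\big(K\sqrt{\log(2KT)}\big)$, we can choose $c$ so that $\delta\le1/(120\lambda J)$. $\square$

**Proof of Corollary 1:**

*Proof.* The vector $p=A^Te=(2M^Te,\,2e)$ depends only on the dictionary, so the preceding proof covers algorithms that know it. Suppose that $r=\|Ax-b\|_1/\|b\|_1$ exceeds $\delta$.

Both linear programs have optimal value $\|b\|_1$, because $Ax=b$ has a nonnegative solution. A feasible point of either one satisfies $\big|p^Tx-\|b\|_1\big|=\|Ax-b\|_1$. This gives the first two claims. By (2) and the Cauchy-Schwarz inequality,

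$$\mathrm{KL}(b,Ax)\ge\frac{\|Ax-b\|_1^2}{2(\|b\|_1+\|Ax\|_1)}\ge\frac{r^2\|b\|_1}{2(2+r)}\ge\frac{\delta^2}6\|b\|_1.\qquad\square$$

## 4 Proof of the Upper Bound

We work in the rescaled variables, so that $\nabla q(x)=Qx-e$ with $Q=A^TA\ge0$. Since $\nu_j$ is the $\ell_1$ norm of column $j$,

$$\nu_j^2/m\le Q_{jj}\le\nu_j^2,\qquad\text{and so}\qquad\overline z_j\ge1/Q_{jj}.$$

Also $\log(\overline z_j/\underline z_j)=L$.

Fix a component $j$, and write

$$r_k=(Qz^k)_j-1,\qquad g_k=k\,\nabla_jq(x^k),\qquad h_k=k\,\nabla_jq(y^k).$$

Then $r_k\ge-1$ and $g_0=0$. Steps 1 and 3 give

$$g_k=\frac k{k+1}(g_{k-1}+2r_k),\qquad h_k=\frac k{k+1}(g_{k-1}+2r_{k-1}). \tag{6}$$

Step 2 subtracts $\eta h_k$ from $\log z_j^{k-1}$ and then clips. Put $\beta=2H^3$, which is a multiple of $8$.

**Lemma 5.** *For every component and every $k$, $g_k\ge-\beta$. Consequently, $z^k\le\exp(1/H)\,z^{k-1}$.*

*Proof.* Suppose that $k$ is the first index with $g_k<-\beta$. Then $r_k<0$ by (6). Since $Q\ge0$, it follows that $z_j^k<1/Q_{jj}\le\overline z_j$.

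Whenever $g_i<0$, formula (6) gives

$$g_{i-1}+2r_i\le g_i, \tag{7}$$

and in particular $g_{i-1}\le g_i+2$. Going backward from $k$, we find that $g_i\le-3\beta/4$ for $k-\beta/8\le i\le k$. All these indices are positive, because $g_0=0$.

For $k-\beta/8\le i<k$, inequality (7) and the minimality of $k$ give $2r_i\le g_i+\beta$. Therefore

$$h_{i+1}\le\frac{i+1}{i+2}(2g_i+\beta)\le-\frac\beta4.$$

In each of these $\beta/8$ iterations, $\log z_j$ rises by at least $\eta\beta/4$ or ends at its upper bound. Since $\eta\beta^2/32=H^2/32\ge L$, we get $z_j^k=\overline z_j$, a contradiction.

It now follows from (6) that $h_k\ge-(\beta+2)$, and $\eta(\beta+2)\le1/H$. $\square$

**Lemma 6.** *If $z_j^k>\underline z_j$, then $(Qz^k)_j\le2H^4$.*

*Proof.* Assume that $(Qz^k)_j>2H^4$, and let $k_0=\max(0,k-H)$. By Lemma 5, $z^i\ge z^k/3$ for $k_0\le i\le k$. Hence $r_i\ge H^4/2$ for these $i$.

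For $k_0<i\le k$, summing (6) gives

$$(i+1)h_i=(k_0+1)g_{k_0}+2\sum_{t=k_0+1}^{i-1}t\,r_t+2i\,r_{i-1}\ge-(k_0+1)\beta+\frac{H^4}2(i-k_0)(i+k_0+1).$$

Since $H\ge8$, we have $\beta\le H^4/4$, and thus $h_i\ge H^4(i-k_0)/4>0$.

If $k_0=0$, the component never leaves its lower bound. Otherwise $\eta\sum_{i=k_0+1}^kh_i\ge H^2/32\ge L$, so it has reached that bound by iteration $k$. In both cases $z_j^k=\underline z_j$. $\square$

**Lemma 7.** *For every $k\ge1$, $\ \eta\|A(z^k-z^{k-1})\|^2\le\mathrm{KL}(z^k,z^{k-1})$.*

*Proof.* Let $w^+$ and $w^-$ be the positive and negative parts of $w=z^k-z^{k-1}$. Since $Q\ge0$,

$$w^TQw\le(w^+)^TQw^++(w^-)^TQw^-.$$

We have $z^k_j>\underline z_j$ on the support of $w^+$, and $z_j^{k-1}>\underline z_j$ on the support of $w^-$. Apply Proposition 1 with $z^k$ to the first term and with $z^{k-1}$ to the second. Lemma 6 and (2) then give

$$w^TQw\le2H^4\sum_j\frac{w_j^2}{\max(z_j^k,z_j^{k-1})}\le4H^4\,\mathrm{KL}(z^k,z^{k-1}).\qquad\square$$

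**Proof of Theorem 2:**

*Proof.* The function $q$ is coercive on the nonnegative orthant, so (1) has a solution $x^*$. The optimality conditions $Qx^*\ge e$ and $x^*\circ(Qx^*-e)=0$ imply that $x_j^*\le1/Q_{jj}$ and

$$\omega:=e^Tx^*=\|Ax^*\|^2=2\big(q(0)-q^*\big).$$

Minimizing along the $j$-th axis shows that $\omega\ge1/Q_{jj}\ge1/\nu_j^2$.

The point $\bar x=\max(x^*,\underline z)$ lies in the box and satisfies $\mathrm{KL}(\bar x,\underline z)\le L\omega$. Moreover,

$$\|A(\bar x-x^*)\|\le\sum_j\nu_j\underline z_j\le\frac\varepsilon6\sqrt\omega.$$

Since $\bar x\ge x^*$, expanding $q$ at $x^*$ gives

$$q(\bar x)-q^*\le\|Ax^*\|\,\|A(\bar x-x^*)\|+\tfrac12\|A(\bar x-x^*)\|^2\le\frac{\varepsilon\omega}4. \tag{8}$$

Let $\gamma_k=k(k+1)/2$. Then $\gamma_kx^k=\gamma_{k-1}x^{k-1}+kz^k$ and $\gamma_k(x^k-y^k)=k(z^k-z^{k-1})$. Expanding $q(x^k)$ at $y^k$, and using convexity and $k^2\le2\gamma_k$, we obtain

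$$\gamma_k\big(q(x^k)-q(\bar x)\big)\le\gamma_{k-1}\big(q(x^{k-1})-q(\bar x)\big)+k\nabla q(y^k)^T(z^k-\bar x)+\|A(z^k-z^{k-1})\|^2.$$

The point $z^k$ minimizes $\eta k\nabla q(y^k)^Tz+\mathrm{KL}(z,z^{k-1})$ over the box. Its optimality condition gives

$$\eta k\nabla q(y^k)^T(z^k-\bar x)\le\mathrm{KL}(\bar x,z^{k-1})-\mathrm{KL}(\bar x,z^k)-\mathrm{KL}(z^k,z^{k-1}).$$

By Lemma 7, the last term absorbs the quadratic term of the preceding inequality. Summing over $k$, we get

$$q(x^{\bar k})-q(\bar x)\le\frac{L\omega}{\eta\gamma_{\bar k}}\le\frac{H^6\omega}{4\bar k^2}\le\frac{\varepsilon\omega}4.$$

Together with (8), this gives $\mathrm{err}(x^{\bar k})\le\varepsilon$. The initialization and each iteration use two products. $\square$

## 5 Concluding Remarks

On TNNLS problems of size polynomial in $1/\varepsilon$, Theorems 1 and 2 agree up to a factor $O(\log^2(1/\varepsilon))$. A deterministic method with one gradient per iteration is thus nearly optimal in the worst case. Randomization, unlimited computation and polynomially large blocks of products can reduce its number of rounds by logarithmic factors at most.

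The lower bound concerns access through products, and it does not restrict algorithms that read the entries of $A$. The hard problems are very large, and we have not tried to reduce the exponent $45$. The step size of the AIPG Algorithm was chosen for the proof, and we report no numerical tests. The exact logarithmic factor remains open.
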